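# Adiabatic Resonance Curves and the Identification of Neural Excitable Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We have studied whether stochastic resonance identifies the medium that produces it. In the mean field model of Vilar, Solé, and Rubí we allow any nondecreasing firing function that saturates exponentially. The data are the output signals, as functions of the noise level, under weak and slow oscillations of the threshold and of the resistance. At any coupling, two media share both curves if and only if the sublevel sets of their potentials have the same moments of orders zero to three. Hence no two different media with at most two wells share them. In contrast, a smooth firing function with positive slope can be deformed without changing either curve whenever three wells are separated at a common level.

## I. Introduction

Noise can amplify the response of a nonlinear system to a weak periodic input. This effect, stochastic resonance (SR) [1,2], is usually displayed by plotting the output signal or the signal-to-noise ratio (SNR) against the noise level. One then looks for a maximum, and the rest of the curve receives little attention.

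In neural tissue, SR has been observed in hippocampal slices [3]. Vilar, Solé, and Rubí [4] studied it in a mean field model in which the input acts either on the membrane resistance or on the firing threshold. They computed both responses for weak coupling and a step firing function, simulated stronger couplings, and found resonance in monostable and bistable media alike. The presence of a maximum therefore says little about the medium. We ask whether the complete curves say more: can two different media have the same pair of curves?

The closest inverse results we know of use other data. Exit time distributions determine the drift of a diffusion when the coefficients are known on part of the domain [5]. Two firing statistics determine the input parameters of standard integrate-and-fire neurons [6]. The temperature dependence of a partition function fixes only the length of each sublevel set of the potential [7], as happens with the period of a classical oscillator [8]. Semiclassical spectra determine potentials under genericity or symmetry assumptions [9,10]. Here we have neither a spectrum nor a partition function, but only two ratios of Gibbs integrals.

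Our aim is to find exactly what these two functions contain, for weak and slow modulations and exponentially saturating firing functions. A double well has four monotone branches, so two curves would seem too few. We will show that each curve counts twice, because the even and odd powers of its high noise expansion carry separate information. This suffices for two wells but not for three wells separated at a common level. If the mean threshold is not half the saturation value, each further harmonic of the response to the resistance resolves exactly one more well.

Section II introduces the model, and Sec. III characterizes the media with equal curves. Sections IV and V treat uniqueness and its failure. Section VI takes the output noise into account, and Sec. VII discusses the scope of the results.

## II. Mean Field Model

With time measured in units of the membrane time constant, the averaged transmembrane potential obeys [4]

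$$\dot x=-k(t)\,x+F\big(x-h(t)\big)+\xi(t),\qquad \langle\xi(t)\xi(t')\rangle=2D\,\delta(t-t'), \tag{1}$$

where $\xi$ is Gaussian white noise. The resistance is modulated by taking $k=1+\alpha\cos\omega_0t$ and $h=0$. The threshold is modulated by taking $k=1$ and $h=\alpha\cos\omega_0t$.

By a *medium* we mean a nondecreasing function $F$ such that

$$|F(x)-\varepsilon\,\Theta(x)|\le Ce^{-\nu|x|} \tag{2}$$

for some positive $\varepsilon,\nu,C$, where $\Theta$ is the unit step. These constants are not assumed known, $\varepsilon$ need not be small, and values at jumps are disregarded. The class includes the logistic function $\varepsilon/(1+e^{-\nu(x-\theta)})$ and the step function of Ref. [4]. As in Ref. [11], $dF/\varepsilon$ may be read as the distribution of thresholds in the population. We denote its mean by $\bar\theta$.

The potential of the unmodulated medium and its stationary moments are

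$$U(x)=\frac{x^2}{2}-\int_{-\infty}^xF(y)\,dy,\qquad Z_j=\int x^je^{-U/D}dx,\qquad m_j=\frac{Z_j}{Z_0}. \tag{3}$$

We write $m=m_1$, $v=m_2-m^2$, and $w=m_3-m\,m_2$.

Like the analytical part of Ref. [4], we work in the adiabatic limit, in which the output follows the stationary mean $\langle x\rangle_{k,h}$. At $h=0$ the stationary weight is $e^{-[U(x)+(k-1)x^2/2]/D}$. At $k=1$ the weight of $y=x-h$ is $e^{-[U(y)+hy]/D}$. Differentiation at $k=1$, $h=0$ gives the susceptibilities

$$\mathcal A_\theta=\partial_h\langle x\rangle=1-\frac vD,\qquad \mathcal A_R=\partial_k\langle x\rangle=-\frac{w}{2D}. \tag{4}$$

To leading order in $\alpha$, the output signals are

$$S_\theta(D)=\frac\pi2(\alpha\mathcal A_\theta)^2,\qquad S_R(D)=\frac\pi2(\alpha\mathcal A_R)^2 . \tag{5}$$

These are our *resonance curves*. Two media $F$ and $\tilde F$ are *isoresonant* if both curves agree on an interval of noise levels. By analyticity they then agree for all $D>0$.

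We will also need the sublevel sets and their moments,

$$\Omega(E)=\{x:U(x)<E\},\qquad M_j(E)=\int_{\Omega(E)}x^jdx,\qquad Z_j=\frac1D\int e^{-E/D}M_j(E)\,dE . \tag{6}$$

Let $n(F)$ be the supremum over $E$ of the number of components of $\Omega(E)$. Each component contains a *well*, that is, a point of local minimum of $U$. Thus $n(F)=1$ for a monostable medium and $n(F)\le2$ for a bistable one.

## III. Information contained in the two curves

Throughout this section we assume only that the curves of $F$ and $\tilde F$ differ by $O(D^{-l})$ as $D\to\infty$, for every $l$. We put $u=D^{-1/2}$, $b=\varepsilon/2$, and $c=(2\pi)^{-1/2}$.

By Eq. (2), $U-U_\pm=O(e^{-\nu|x|})$ as $x\to\pm\infty$, where

$$U_-=\frac{x^2}2,\qquad U_+=\frac{(x-\varepsilon)^2}{2}+\Delta,\qquad \Delta=\varepsilon(\bar\theta-b). \tag{7}$$

We first locate $\varepsilon$ and $\Delta$ in the data. With $y=x-b$ we have

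$$U=\tfrac12(|y|-b)^2+\Delta\,\Theta(y)+\rho(y),$$

where $\rho$ is bounded and decays exponentially. The variable $\zeta=uy$ then has a weight proportional to

$$e^{-\zeta^2/2+bu|\zeta|}\;e^{-u^2[\frac12\Delta\operatorname{sgn}\zeta+\rho(\zeta/u)]}.$$

Since $\int|\rho(\zeta/u)|d\zeta=O(u)$, replacing the second factor by $1-\frac12u^2\Delta\operatorname{sgn}\zeta$ changes each moment by $O(u^3)$. All odd moments of $\zeta$ are therefore $O(u^2)$, and

$$\langle\zeta\rangle=-c\Delta u^2+O(u^3),\quad \langle\zeta^2\rangle=1+c\varepsilon u+O(u^2),\quad \langle\zeta^3\rangle=-2c\Delta u^2+O(u^3).$$

Using $w=\varepsilon v+\operatorname{Cov}(y,y^2)$, we obtain

$$m=b-c\Delta u+O(u^2),\qquad v=\frac1{u^2}+\frac{c\varepsilon}u+O(1),\qquad w=\varepsilon v-\frac{c\Delta}{u}+O(1). \tag{8}$$

To reach all orders, we define $R_j$ by

$$Z_j=\int_{-\infty}^0x^je^{-u^2U_-}dx+\int_\varepsilon^\infty x^je^{-u^2U_+}dx+R_j(u^2). \tag{9}$$

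Write $R_j(\beta)$ as a single integral over the line. For $0\le\beta\le1$, the $l$th derivative in $\beta$ of its integrand is bounded by $C_l(1+|x|)^{j+2l}e^{-\nu|x|}$. Hence $R_j$ is smooth up to $\beta=0$, and its asymptotic expansion contains only even powers of $u$.

Apart from the even factor $e^{-u^2\Delta}$, the other terms of Eq. (9) are combinations of the integrals

$$\int_0^\infty t^le^{-u^2t^2/2}dt\propto u^{-l-1}.$$

For even $l$ this is odd in $u$ and equals half the integral over the whole line. For odd $l$ it is even in $u$, and the integral over the whole line vanishes.

Thus $Z_j$, $m_j$, $v$, and $w$ have asymptotic expansions that are Laurent series in $u$. We now compute with these formal series, and write $f^*(u)=f(-u)$. The parity count above gives the reflection identity

$$Z_j-Z_j^*=G_j,\qquad G_j=\int_{-\infty}^\infty x^j\big(e^{-u^2U_-}+e^{-u^2U_+}\big)dx . \tag{10}$$

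The odd part of $Z_j$ therefore depends on the medium only through $\varepsilon$ and $\Delta$.

By Eq. (8), $\mathcal A_\theta=-c\varepsilon u+\dots$ and $\mathcal A_R=-b+\dots$. The leading coefficients are negative, so these series are fixed by their squares. The two media thus have the same series $v$ and $w$. By Eq. (8) they have the same $\varepsilon$ and $\Delta$, and hence the same $G_j$.

It remains to find $Z_0$ and $m$. Define

$$g_j=\frac{G_j}{G_0},\qquad \lambda=\frac{Z_0}{G_0}=\frac12+O(u),\qquad d=m-m^*=O(u).$$

Equation (10) becomes

$$g_j=\lambda m_j+(1-\lambda)m_j^*. \tag{11}$$

Formally, these are the moment equations of a mixture of two populations, as in Pearson's problem [12]. They give $m=g_1+(1-\lambda)d$ and $m^*=g_1-\lambda d$. With $p=v-v^*$ and $q=w-w^*$, the cases $j=2,3$ give

$$g_2-g_1^2-v^*=\lambda p+\lambda(1-\lambda)d^2, \tag{12}$$

$$g_3-g_1g_2-w^*=\lambda q+\lambda(1-\lambda)\,d\,\big[p+2g_1d+(1-2\lambda)d^2\big]. \tag{13}$$

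Everything here except $\lambda$ and $d$ is common to the two media. Moreover $g_1$, $up$, and $uq$ are power series, and $up$ has the nonzero constant term $2c\varepsilon$.

Suppose that $(\lambda,d)$ and $(\tilde\lambda,\tilde d)$ agree modulo $u^l$, which is true for $l=1$. Subtracting the two versions of Eq. (12) and multiplying by $u$ gives

$$up\,(\lambda-\tilde\lambda)=O(u^{l+1}).$$

With this, the same operation on Eq. (13) gives

$$up\,\lambda(1-\lambda)(d-\tilde d)=O(u^{l+1}).$$

The pairs therefore agree modulo $u^{l+1}$, and by induction they are equal. So are the series $Z_0=\lambda G_0$, $m$, $m_2=v+m^2$, and $m_3=w+m\,m_2$. Consequently $Z_j$ and $\tilde Z_j$ have the same expansion for $j\le3$.

To pass from series to functions we use Hardy's uniqueness criterion for moments [13]. The argument applies to any $j$ for which $Z_j$ and $\tilde Z_j$ have the same expansion.

The function $f=M_j-\tilde M_j$ is locally bounded and vanishes below some $E_0$. For large $E$, both sublevel sets are intervals with endpoints in $|x|\ge\sqrt E$. There the slopes exceed one in absolute value and $U-\tilde U=O(e^{-\nu|x|})$, with $\nu$ the smaller of the two rates. Hence $f=O(e^{-\nu\sqrt E})$.

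By Eq. (6), equality of the expansions means that $\int E^lf(E)\,dE=0$ for every $l\ge0$. The even function $|s|f(E_0+s^2)$ then decays exponentially and has no nonzero moment. Its Fourier transform is analytic in a strip and vanishes to all orders at the origin. So $f=0$ almost everywhere, and everywhere by left continuity.

Conversely, $M_0,\dots,M_3$ determine both curves through Eqs. (3)–(6). We have proved the following.

**Result 1.** *For two media satisfying Eq. (2), these statements are equivalent:*

1. *They are isoresonant.*
2. *Their resonance curves have the same high noise expansions.*
3. *$M_j(E)=\tilde M_j(E)$ for all $E$ and $j=0,1,2,3$.*

## IV. Monostable and bistable media

We must now recover a set from its first moments. This is Markov's moment problem [14], from which we need two classical facts.

First, a union of at most $n$ intervals is determined, among such unions and up to a null set, by its moments of orders $0,\dots,2n-1$. Let the intervals be $(a_i,a_i')$, adding empty ones if necessary. Equality of the moments says that the lists $\{a_i',\tilde a_i\}$ and $\{\tilde a_i',a_i\}$, of $2n$ numbers each, have the same first $2n$ power sums. By Newton's identities they coincide up to order. Hence $\sum_i[\Theta(x-a_i)-\Theta(x-a_i')]$ is the same for both sets.

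Second, one interval $\Omega=(a,a')$ is determined among all bounded sets, up to a null set, by its moments of orders $0,1,2$. Indeed, $(x-a)(x-a')(\mathbf 1_{\tilde\Omega}-\mathbf 1_\Omega)$ is nonnegative and has zero integral.

If the sublevel sets agree up to null sets for all $E\le E_1$, continuity gives

$$\min(U,E_1)=\min(\tilde U,E_1). \tag{14}$$

Isoresonant media therefore coincide if $n(F)=1$, or if $n(F)\le2$ and $n(\tilde F)\le2$. They also coincide if both are real analytic, since high sublevel sets are intervals and so $U=\tilde U$ for large $|x|$.

In the bistable case one would like to assume nothing about $\tilde F$. The monotonicity of $\tilde F$ makes this possible, because it prevents a well from being arbitrarily narrow.

Call $F$ *nondegenerate* if it is $C^1$ and $U''\ne0$ at every equilibrium. All equilibria lie in $[0,\varepsilon]$, so there are then finitely many. Let $F$ be nondegenerate, let $\tilde F$ be any isoresonant medium, and let $P\ge0$ be a polynomial of degree at most two. By Result 1,

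$$\int_{E\le U<E+\eta}P\,dx=\int_{E\le\tilde U<E+\eta}P\,dx .$$

As $\eta\to0$, a well $z$ of height $U(z)=E$ contributes $2\sqrt{2\eta/U''(z)}\,[P(z)+o(1)]$ to the left side. The rest of the left side is $O(\eta)$.

Now let $\tilde z$ be a well of $\tilde U$ of height $E$. Since $\tilde U-x^2/2$ is concave, both one-sided derivatives of $\tilde U$ vanish at $\tilde z$, and $\tilde U(x)\le E+(x-\tilde z)^2/2$. For small $\eta$, the set on the right side thus contains $|x-\tilde z|<\sqrt{2\eta}$. Taking any finite collection of such wells and letting $\eta\to0$, we find

$$\sum_{\tilde z}P(\tilde z)\le\sum_z\frac{P(z)}{\sqrt{U''(z)}}, \tag{15}$$

where both sums run over the wells of height $E$.

The choice $P=1$ bounds the total number of wells of $\tilde U$ by the sum of $U''(z)^{-1/2}$ over all wells of $U$. If this sum is less than three, then $n(\tilde F)\le2$.

Suppose instead that the wells of $U$ have different heights and that $n(F)\le2$. The choices $P=1$ and $P=(x-z)^2$ in Eq. (15) show that every well of $\tilde U$ is a well of $U$ with the same height.

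Let $E_*$ be the supremum of the levels for which Eq. (14) holds, and assume it is finite. Then Eq. (14) holds at $E_*$. Take any $E>E_*$ such that $U$ has no critical value in $(E_*,E]$, and put $K=\{U\le E_*\}$.

Different components of $K$ are separated by maxima higher than $E$, so there are at most two of them. Each is a point or lies in the closure of $\Omega(E_*)=\tilde\Omega(E_*)$. Each therefore meets at most one component of $\tilde\Omega(E)$. On the other hand, every component of $\tilde\Omega(E)$ contains a well of $\tilde U$. This is a well of $U$ of height below $E$, so it belongs to $K$.

It follows that $\tilde\Omega(E)$ has at most two components, and so it agrees with $\Omega(E)$ up to a null set. This holds for all $E$ slightly above $E_*$, which is a contradiction. Hence $E_*=\infty$.

**Result 2.** *Two isoresonant media $F$ and $\tilde F$ are equal under any one of these conditions:*

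- *(a) $n(F)=1$.*
- *(b) $n(F)\le2$ and $n(\tilde F)\le2$.*
- *(c) Both are real analytic.*
- *(d) $F$ is nondegenerate, $n(F)\le2$, and its wells have different heights.*
- *(e) $F$ is nondegenerate and has exactly two wells, with $U''(z_1)^{-1/2}+U''(z_2)^{-1/2}<3$.*

In our units, the two media simulated in Ref. [4] are logistic with $\nu=10$, $\theta=2$, and $\varepsilon=1$ or $4$. A logistic medium has at most three equilibria, and in both cases $F'<0.002$ for $|x-2|\ge1$. For $\varepsilon=1$ there is a single well, and (a) applies. For $\varepsilon=4$ the wells lie in $(0,1)$ and $(3,4)$, the maximum has $U''(2)=-9$, and (e) applies. Each of the two is thus determined by its curves among all media.

## V. Multistable media

When a level set has more points than there are moments to preserve, its points can be moved. Let $F$ be $C^\infty$ with $F'>0$ and $n(F)\ge n$. Let $P_1,\dots,P_r$ be linearly independent polynomials of degree less than $2n$, with $r<2n$, and let $Q_a'=P_a$.

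A sublevel set with at least $n$ components retains at least $n$ when the level is lowered slightly. By Sard's theorem we may therefore choose a regular level of this kind. On a short interval $\mathcal E$ around it, the solutions of $U(x)=E$ form at least $2n$ smooth monotone branches $x_1(E)<x_2(E)<\cdots$, and

$$\int_{\Omega(E)}P_a\,dx=\sum_i(-1)^iQ_a\big(x_i(E)\big). \tag{16}$$

The matrix $P_a(x_i)$ has rank $r$, because a nonzero polynomial of degree less than $2n$ cannot vanish at $2n$ points. Choose $r$ branches with an invertible minor, and displace one other branch by $t$. After shortening $\mathcal E$, the implicit function theorem gives smooth displacements $\delta_i(E,t)$ of the chosen branches that keep the $r$ sums (16) fixed, with $\delta_i(E,0)=0$.

Now set $t=\varphi(E)$, where $\varphi\in C_c^\infty(\mathcal E)$ is small in $C^2$. The displaced branches are still monotone and are unchanged near the ends of $\mathcal E$. Inverting them defines a smooth potential $\tilde U$ that is $C^2$-close to $U$ and equal to it outside a compact set. Since $F'$ has a positive minimum on that set, $\tilde F=x-\tilde U'$ is again a medium. Different functions $\varphi$ give different media, all with the same integrals (16) at every level.

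The polynomials $1,x,x^2,x^3$ preserve both curves, and $1,x,x^2$ preserve $S_\theta$. If $U$ is symmetric about $b$, the polynomials $1,x,(x-b)x^2$ preserve $m=b$ and $w=\langle(x-b)x^2\rangle$, and hence $S_R$.

**Result 3.** *Let $F$ be a $C^\infty$ medium with $F'>0$. It belongs to an infinite-dimensional family of media that share:*

- *(a) both curves, if $n(F)\ge3$;*
- *(b) the threshold curve, if $n(F)\ge2$;*
- *(c) the resistance curve, if $n(F)\ge2$ and $U(\varepsilon-x)=U(x)$.*

*In particular, if such an $F$ is nondegenerate and its wells have different heights, its two curves determine it among all media if and only if $n(F)\le2$.*

An example for (a) is the sum of two steep logistic functions of unit height with thresholds $1/2$ and $3/2$. Its potential is uniformly close to $\frac12\min_{i=0,1,2}(x-i)^2$. Both (b) and (c) apply to the bistable medium of Ref. [4], so neither modulation alone identifies that medium, although the two together do.

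The missing information can be supplied by higher harmonics. To leading order in $\alpha$, the $r$th harmonic of the adiabatic response to the resistance has amplitude $\alpha^r\mathcal A_r/(2^{r-1}r!)$, where $\mathcal A_r=\partial_k^r\langle x\rangle$ at $k=1$. From

$$\langle x\rangle_k=\frac{\langle x\,e^{-(k-1)u^2x^2/2}\rangle}{\langle e^{-(k-1)u^2x^2/2}\rangle} \tag{17}$$

we get

$$(-2D)^r\mathcal A_r=m_{2r+1}-m\,m_{2r}+\text{a polynomial in }m_1,\dots,m_{2r-1}. \tag{18}$$

The sign of $\mathcal A_r$ is again fixed at high noise. By Eq. (17), it is a polynomial in the quantities $u^{2i}m_{2i}$ and $u^{2i}m_{2i+1}$. The odd moments of $\zeta$ are $O(u^2)$, so these tend to $(2i-1)!!$ and $(2i+1)!!\,b$. The same limits hold for a Gaussian of mean $b$ and variance $D$, for which Eq. (17) equals $b/k$. Hence $\mathcal A_r\to(-1)^rr!\,b$.

Consider two isoresonant media whose series $Z_j$ agree for $j\le2r-1$, and whose $r$th harmonics have the same power. Write $\delta Z_j=Z_j-\tilde Z_j$. Equation (18) gives

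$$\delta Z_{2r+1}=m\,\delta Z_{2r}.$$

Both differences are even series, by Eq. (10). Reflecting and subtracting yields $(m-m^*)\,\delta Z_{2r}=0$. Since $m-m^*=-2c\Delta u+\cdots$, both differences vanish when $\Delta\ne0$. The last step of Sec. III then gives equality of $M_{2r}$ and of $M_{2r+1}$. Induction on $r$, together with Markov's theorem and the deformation above, proves the following.

**Result 4.** *Let $n\ge2$, and let $F$ be a medium with $\bar\theta\ne\varepsilon/2$. Another medium $\tilde F$ has the same threshold curve and the same $\mathcal A_1^2,\dots,\mathcal A_{n-1}^2$, as functions of $D$, if and only if $M_j=\tilde M_j$ for $j\le2n-1$. These data force $\tilde F=F$ when $n(F),n(\tilde F)\le n$. They do not determine $F$ when it is $C^\infty$ with $F'>0$ and $n(F)>n$.*

The condition on $\bar\theta$ cannot simply be dropped. A smooth symmetric medium with $F'>0$ and $n(F)=3$ can be deformed using $1,x,x^2,x^3,(x-b)x^4$. This preserves $S_\theta$, $\mathcal A_1$, and $\mathcal A_2$.

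## VI. Output noise

In the analytical formulas of Ref. [4], the output noise is that of the linear system, a fixed multiple of $D$. With that convention the SNR and the signal carry the same information. The exact output noise at zero frequency does depend on the medium. It is the time integral of the stationary autocovariance, and equals [15]

$$N=\frac{2}{DZ_0}\int e^{U/D}(I_1-mI_0)^2dx,\qquad I_j(x)=\int_{-\infty}^xy^je^{-U(y)/D}dy . \tag{19}$$

If only ratios $S/N$ are measured, a weak periodic current added to Eq. (1) serves as a reference. Its susceptibility is $\mathcal A_I=v/D=1-\mathcal A_\theta>0$. Quotients of the three SNRs give $(\mathcal A_\theta/\mathcal A_I)^2$ and $(\mathcal A_R/\mathcal A_I)^2$. The function $\mathcal A_\theta/\mathcal A_I=1/\mathcal A_I-1$ is analytic and is negative at high noise, so its square determines it. We recover $\mathcal A_I$ and then both resonance curves.

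One might hope that $N$ removes the ambiguity for many wells. We show that in general it does not, using the substitution of Prouhet, Thue, and Morse in the way Mal'cev used it for nilpotent groups [16].

Take a smooth medium with $F(x)=x$ on an interval, so that $U$ is constant there. Divide the interval into 32 equal cells. A cell of type $A_0$ is left flat. A cell of type $B_0$ receives a fixed nonzero smooth bump, supported in its interior, with second derivative below one. Define words by

$$A_{l+1}=A_lB_l,\qquad B_{l+1}=B_lA_l .$$

The words $A_5$ and $B_5$ describe two different media.

Put $J_{ij}(x)=\int_{-\infty}^xe^{U/D}I_iI_j\,dy$ for $i,j\le1$. Assign weight $1$ to $x$, weight $j+1$ to $I_j$ for $j\le3$, and weight $i+j+3$ to $J_{ij}$. The derivative of a monomial in these functions is a combination of monomials of weight lower by one. The coefficients are constant multiples of $1$ and $e^{\pm U/D}$. The monomials of weight at most five thus solve a linear system, whose transfer matrix across a cell depends only on the type of the cell.

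Identify each word with its transfer matrix. Let $\mathcal N_l$ denote the matrices that lower the weight by at least $l$, so that $\mathcal N_l\mathcal N_{l'}\subset\mathcal N_{l+l'}$ and $\mathcal N_6=0$. Every transfer matrix lies in $1+\mathcal N_1$, and

$$A_{l+1}-B_{l+1}=\pm\,[A_l-B_l,\;B_l-1].$$

By induction $A_l-B_l\in\mathcal N_{l+1}$, so the matrices $A_5$ and $B_5$ are equal. The two media then have the same $I_j$ and $J_{ij}$ everywhere to the right of the cells. Hence they have the same $Z_0,\dots,Z_3$. They also have the same $N$, since the integral in Eq. (19) is the limit of $J_{11}-2mJ_{01}+m^2J_{00}$ as $x\to\infty$.

**Result 5.** *Media with the same exact adiabatic SNR curves for weak threshold, resistance, and current modulations are isoresonant, so Result 2 applies to them. Nevertheless, there are two different smooth media for which these three curves agree at every noise level.*

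## VII. Discussion

The two modulations of Ref. [4], applied weakly and slowly, measure four moments of each sublevel set of the potential and nothing else. Monostable and bistable media both resonate, but no two of them resonate in the same way.

This is not a property of double wells in general. Consider the even potential equal to $\frac12(|y|-1)^2$ for $|y|\le2$ and continued by $U'=y-1/y$. The integrals of $(y^2-1-D)e^{-U/D}$ over $(0,2)$ and $(2,\infty)$ are $-2De^{-1/(2D)}$ and $2De^{-1/(2D)}$. Hence $v=1+D$ and $w=0$.

Now move the two branches of each well symmetrically, as in Sec. V, so that $M_0$ changes by $\varphi'$ and $M_2$ by $\varphi'+\varphi$. Here $\varphi$ is small, smooth, and supported in a short interval inside $(0,1/2)$. By Eq. (6), the change of $Z_2$ is $1+D$ times that of $Z_0$, so $v$ and $w$ are unaltered. Uniqueness in the neural model comes from the linear leak and the saturation of firing, which produce the identity (10).

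Our results concern exact data, and we give no stability estimate. We have not treated finite frequencies or spatially varying activity. We also leave open whether the exponential rate in Eq. (2) can be weakened, and whether the two exact SNR curves suffice without the reference current.
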